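# MAXIMUM LIKELIHOOD ESTIMATION OF A UNIMODAL DENSITY: EXACT AGREEMENT WITH THE KNOWN-MODE ESTIMATE

Claude

*Autonomous unpublished manuscript*

This paper concerns Wegman's MLE of a unimodal density, whose modal interval has length at least $\varepsilon$. For every unimodal density and every $n$, this estimate is shown to equal the MLE with known mode on an explicit set, for all $\varepsilon>0$ at once, with an exponential bound on the probability of failure. With no regularity conditions, the two estimates have the same asymptotic distribution at each point where the density is lower than on its highest interval of length $\varepsilon$. Under smoothness conditions, with $\varepsilon$ fixed or tending to zero more slowly than $n^{-1/5}$, a necessary and sufficient condition for agreement is given, together with the asymptotic distribution where agreement fails.

**1. Introduction.** Grenander [7] and Robertson [12] described the MLE, $f_n^*$, of a unimodal density $f$ with known mode, and Prakasa Rao [11] found its asymptotic distribution. For an unknown mode, Wegman [15] maximized the likelihood over unimodal densities whose modal interval has length at least $\varepsilon$. Call this estimate $\hat f_{n,\varepsilon}$. In [16] he took $\varepsilon$ fixed and assumed $f$ strictly monotone near the ends of the limiting modal interval $[L,R]$. He proved that $\hat f_{n,\varepsilon}$ eventually equals $f_n^*$ outside any neighborhood of $[L,R]$, and hence has the same asymptotic distribution at each $x\notin[L,R]$.

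Bickel and Fan [1] later showed that any consistent estimate of the mode may be inserted in $f_n^*$ without changing the limit law at a fixed point where $f'\ne0$. Birgé [2] constructed an estimate whose $L_1$ risk is that of $f_n^*$ up to a term of lower order, with no smoothness assumptions. Doss and Wellner [5] proved an asymptotic equivalence for log-concave densities. These results compare limit laws or risks. We know of no finite-sample bound for the event that the estimates are identical.

Theorem 3.1 gives such a bound for every unimodal $f$. It holds simultaneously in $\varepsilon$, so $\varepsilon$ may depend on the data and may be arbitrarily small. Theorem 3.2 removes the regularity conditions from Wegman's theorem. At a power-type peak, the region of disagreement for small $\varepsilon$ is within a logarithmic factor of the smallest that any estimate can achieve locally uniformly in $f$ (Corollary 3.1 and Proposition 3.1). At a twice continuously differentiable peak with $f''<0$, the logarithm disappears when $\varepsilon$ has order $n^{-1/5}$. This is part of Theorem 4.1, which also treats the points of $[L,R]$, excluded in [16], under the conditions given in the abstract.

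**2. The level sets of the estimates.** Let $X_1,\dots,X_n$ be a sample from a density $f$ which is non-decreasing to the left of $M$ and non-increasing to the right. All densities are taken upper semicontinuous. Thus $f(M)=\sup f\le\infty$, and the non-empty sets $\{f\ge\lambda\}$, $\lambda>0$, are compact intervals. We discard the null event on which two observations coincide, one equals $M$, or $f$ vanishes at one. Write $F(J)$, $F_n(J)$ and $|J|$ for the probability, empirical probability and length of an interval $J$. Put
$$\gamma(t)=\sup\{\beta\ge0:|\{f\ge\beta\}|\ge t\},\qquad t>0 .$$
Then $|\{f\ge\gamma(t)\}|\ge t$, and $\gamma(t)\uparrow f(M)$ as $t\downarrow0$.

For $\lambda>0$ define
$$e_\lambda(J)=F_n(J)-\lambda|J|,\qquad D_\lambda(t)=F_n((-\infty,t))-\lambda t,$$
so that $e_\lambda([s,t))=D_\lambda(t)-D_\lambda(s)$. Let $a_\lambda(u)$ be the smallest minimizer of $D_\lambda$ on $(-\infty,u]$. Let $b_\lambda(v)$ be the largest $b\ge v$ maximizing $e_\lambda((v,b])$. If $I=[u,v]$ has positive length, or $I=\{M\}$, put
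$$H_n(I)=\max_{J\supset I,\ |J|>0}F_n(J)/|J|,\qquad E_\lambda(I)=\max\{0,\ \max_{J\supset I}e_\lambda(J)\}.$$
Let $g_I$ be the MLE among unimodal densities which are maximal throughout $I$. The first lemma is a form of Theorem 3.1 of [16] and of Polonik's [10] excess mass representation.

LEMMA 2.1. *The set $\{g_I\ge\lambda\}$ is $[a_\lambda(u),b_\lambda(v)]$ for $\lambda\le H_n(I)$ and is empty otherwise. For two such intervals $I,I'$,*
$$\int\log g_{I'}\,dF_n-\int\log g_I\,dF_n=\int_0^\infty\{E_\lambda(I')-E_\lambda(I)\}\frac{d\lambda}{\lambda}.$$

PROOF OF 2.1. If $h\ge0$ is integrable, and positive and finite at the observations, then
$$\int\log h\,dF_n-\int h\,dx=\int_0^\infty\big[e_\lambda(\{h\ge\lambda\})-1_{\{\lambda\le1\}}\big]\frac{d\lambda}\lambda .$$
The stated sets decrease and are left-continuous in $\lambda$, so they are the level sets of a step function $g$. Each maximizes $e_\lambda$ among the empty set and the intervals containing $I$. For all but finitely many $\lambda$ it does so uniquely, apart from the set $\{M\}$. Hence $g$ maximizes the left side. Comparison with multiples of $g$ gives $\int g=1$, and both assertions follow. ∎

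We have $f_n^*=g_{\{M\}}$. Also $\hat f_{n,\varepsilon}=g_{\hat I}$, where $\hat I=[u,v]$ maximizes the likelihood among intervals of length $\varepsilon$. A maximizer exists [15], and our results hold for any choice. Write $\hat H=H_n(\hat I)$ and $J_\lambda=\{\hat f_{n,\varepsilon}\ge\lambda\}$, so that $J_\lambda=[a_\lambda,b_\lambda]$ for $\lambda\le\hat H$. For every $I'$ of length $\varepsilon$,
$$\int_0^\infty\Delta(\lambda)\frac{d\lambda}\lambda\le0,\qquad\text{where }\Delta(\lambda)=E_\lambda(I')-E_\lambda(\hat I).\tag{2.1}$$
We shall also use the following criterion:
$$\lambda\le\hat H\wedge H_n(\{M\})\ \text{ and }\ a_\lambda(u)=a_\lambda(M)\quad\Longrightarrow\quad\hat f_{n,\varepsilon}=f_n^*\ \text{ on }(-\infty,a_\lambda(M)).\tag{2.2}$$
Indeed, for $\lambda'\le\lambda$, both $a_{\lambda'}(u)$ and $a_{\lambda'}(M)$ are the smallest minimizer of $D_{\lambda'}$ on $(-\infty,a_\lambda(M)]$.

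We next construct one event on which all the comparisons can be made. Put
$$A_i(r)=\sup\{(F_n(J)-rF(J))_+:\ J\text{ contains }X_i\text{ and another observation}\},$$
$$B_z(r)=\sup\{(rF(J)-F_n(J))_+:\ z\text{ is an endpoint of }J\}.$$

LEMMA 2.2. *There are absolute constants $C,c>0$ such that, for each $\eta>0$, the following hold on an event $\Omega(\eta)$ of probability at least $1-Cn^2e^{-cn\eta^2}$:*
$$|F_n(J)^{1/2}-F(J)^{1/2}|\le\eta\quad\text{for all intervals }J,\tag{2.3}$$
$$\int_1^\infty A_i(r)\frac{dr}r\le\eta^2,\qquad\int_0^1B_z(r)\frac{dr}r\le\eta^2\quad\text{for all }i\text{ and }z.\tag{2.4}$$

The proof uses the Vapnik–Chervonenkis inequalities for relative deviations ([3], Theorem 5.1). For intervals, they state that each of $\sup(F-F_n)/F^{1/2}$ and $\sup(F_n-F)/F_n^{1/2}$ exceeds $\eta$ with probability at most $16n^2e^{-n\eta^2/4}$. It also uses Sparre Andersen's [13] decomposition of the convex minorant of a random walk. Groeneboom and Pyke [8] applied this decomposition to statistics of the Grenander estimate.

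PROOF OF 2.2. The quoted inequalities give (2.3). For (2.4), let $V_k=\xi_1+\dots+\xi_k$ with independent standard exponential $\xi_j$, and put
$$T^+=\int_1^\infty\max_{0\le k\le m}(k-rV_k)\frac{dr}r,\qquad T^-=\int_0^1\max_{0\le k\le m}(rV_k-k)\frac{dr}r .$$
We first show that $E\exp(T^\pm/2)\le m+1$.

Let the linear pieces of the convex minorant of the walk have lengths $k_j$ and increments $s_j$. The first maximum equals $\sum_j(k_j-rs_j)_+$. Hence $T^+=\sum_j\psi(k_j,s_j)$, where
$$\psi(k,s)=\{k\log(k/s)-k+s\}1_{\{s<k\}}.$$
Chernoff's bound gives $P(\psi(k,V_k)>t)\le e^{-t}$, so $E\exp(\psi(k,V_k)/2)\le2$. Given its sum, a block of $k$ steps lies above its chord with probability $1/k$, since exactly one cyclic shift does so. After summing over block lengths, the requirement that $p$ slopes be increasing contributes a factor $1/p!$ by symmetry. Therefore
$$E\exp(T^+/2)\le\sum_p\frac1{p!}\sum_{k_1+\dots+k_p=m}\ \prod_j\frac2{k_j}=m+1,$$
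the sum being the coefficient of $z^m$ in $(1-z)^{-2}$. For $T^-$, use the concave majorant and replace $s<k$ by $s>k$.

Represent the ordered values of the distribution function at the observations as $V_i/V_{n+1}$. These ratios are independent of $V_{n+1}$. We may therefore restrict attention to either of the events $V_{n+1}\le n$ and $V_{n+1}\ge n$, at the cost of an absolute factor in the probability.

Suppose $V_{n+1}\le n$. Then $A_i(r)=0$ for $r\ge2/\min\xi_j$. Splitting $J$ at $X_i$ shows that $n$ times the first integral in (2.4) is at most $\log_+(2/\min\xi_j)$ plus two variables of the form $T^+$.

Suppose $V_{n+1}\ge n$, and let $i$ observations be at most $z$. An interval with left endpoint $z$ containing $k$ observations has $nF(J)\le V_{(i+k+1)\wedge(n+1)}-V_i$. A similar bound holds when $z$ is the right endpoint. So $n$ times the second integral is at most $2\max\xi_j$ plus two variables of the form $T^-$.

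Only $O(n)$ variables $T^\pm$ occur in all, each with $m\le n$. Markov's inequality and a union bound complete the proof. ∎

**3. Agreement of the estimates.** The next lemma controls the estimate for all $\varepsilon$ on the single event $\Omega(\eta)$. Its proof moves the modal interval toward the peak. The loss in (2.1) is at most $2\eta^2$, however small $\varepsilon$ may be.

LEMMA 3.1. *Suppose that $n\eta^2\ge1$ and that $\Omega(\eta)$ occurs. Let $\varepsilon,w>0$, $\rho=\eta w^{-1/2}$ and $\beta=\gamma(\varepsilon\vee w)$. Assume $\beta^{1/2}\ge6\rho$, and put $\lambda_1=(\beta^{1/2}-3\rho)^2$. Then:*

(i) *$\hat H>\lambda_1$, and $J_{\lambda_1}$ contains a point at which $f\ge\lambda_1$.*

(ii) *If $z<M$ and $f(z)^{1/2}+6\rho\le\beta^{1/2}$, then $u>z-w$. The symmetric statement holds for $v$.*

PROOF OF 3.1. By (2.3), on an interval of length at least $w$, the square roots of $F_n(J)/|J|$ and $F(J)/|J|$ differ by at most $\rho$.

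(i) Let $\{f\ge\beta\}=[p,q]$, and let $\Lambda=[p,p+(\varepsilon\vee w)]\subset[p,q]$. Since $F_n(\Lambda)\ge(\beta^{1/2}-\rho)^2|\Lambda|>0$, there is an interval $I'=[u',v']\subset\Lambda$ of length $\varepsilon$ which contains an observation. The position of $\Lambda$ within $[p,q]$ plays no part in (i), so by reflection we may assume $u'\ge u$.

Put $Q_\lambda=(b_\lambda,v']$, which is empty if $b_\lambda\ge v'$, and define
$$\mu=\sup\{\lambda\le\beta\wedge\hat H:\ f\ge\lambda\text{ on }Q_\lambda\}.$$
For small $\lambda$, $b_\lambda$ is at least the largest observation, so $\mu>0$. We divide the levels $\lambda\ne\mu$ into three types.

*Type 1: $\lambda<\mu$.* Since $Q_\lambda$ increases with $\lambda$, we have $f\ge\mu$ on $Q_\lambda$. The interval $J_\lambda\cup Q_\lambda$ contains $I'$, so
$$\Delta(\lambda)\ge e_\lambda(Q_\lambda)\ge-B_{v'}(\lambda/\mu).\tag{3.1}$$

*Type 2: $\lambda>\mu$, and either $J_\lambda$ is empty or $f\le\mu$ on it.* Fix an observation $X_i\in J_{\hat H}$. Considering separately whether $J_\lambda$ contains one observation or more, we obtain
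$$\Delta(\lambda)\ge-A_i(\lambda/\mu)+\big[E_\lambda(I')-(n^{-1}-\lambda\varepsilon)_+\big].\tag{3.2}$$
The bracket is non-negative because $I'$ contains an observation.

*Type 3: all other $\lambda>\mu$.* Such a level requires $\mu=\beta$, and then $b_\lambda\ge p$. To see this, suppose $\mu<\beta$ and $\mu<\lambda\le\hat H$. For each $\lambda'\in(\mu,\lambda\wedge\beta)$, some $y\in Q_{\lambda'}$ has $f(y)<\lambda'<f(v')$. By unimodality, $f<\lambda'$ on $(-\infty,y]$, which contains $J_\lambda$. Letting $\lambda'\downarrow\mu$ shows that $\lambda$ is of type 2.

By (2.4), the terms $-B$ and $-A$ in (3.1) and (3.2) contribute at least $-2\eta^2$ to the integral in (2.1).

Suppose $\mu\le\lambda_1$. Then there are no levels of type 3. For $\beta^{1/2}-3\rho<\lambda^{1/2}<\beta^{1/2}-\rho$, the bracket in (3.2) is at least
$$e_\lambda(\Lambda)-n^{-1}\ge w\{(\beta^{1/2}-\rho)^2-\lambda\}-n^{-1}.$$
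Its integral with respect to $d\lambda/\lambda$ over this range is at least $8w\rho^2-2n^{-1}\log(5/3)>2\eta^2$. This contradicts (2.1).

Thus $\mu>\lambda_1$, and so $\hat H>\lambda_1$. Either $v'\in J_{\lambda_1}$, or $f\ge\lambda_1$ on the non-empty set $Q_{\lambda_1}$ and hence at $b_{\lambda_1}$. This proves (i).

(ii) Suppose $u+w\le z$. Put $\alpha=\beta^{1/2}-6\rho$ and $\beta_1=(\beta^{1/2}-\rho)^2$. Then $f\le\alpha^2$ on $(-\infty,u+w]$, and $z<p$. We choose $I'$ in one of two ways.

If $f<\beta_1$ throughout $J_{\hat H}$, keep $I'$, $\mu$ and the types from (i). No reflection is needed, since $u'\ge p>u+w$. When $\varepsilon\ge w$, (2.3) gives $\hat H\le\beta$, so no level has type 3. When $\varepsilon<w$, a level of type 3 has $Q_\lambda\subset\Lambda$, and $|\Lambda|=w$.

If $J_{\hat H}$ meets $\{f\ge\beta_1\}$, take instead $I'=[u+w,v+w]$ and $\mu=\beta_1\wedge\hat H$. Here $v'\le z+\varepsilon<q$. Hence, for every $\lambda\le\hat H$, we have $|Q_\lambda|\le w$ and $f\ge\beta_1$ on $Q_\lambda$. Assign type 1 to $\lambda<\mu$ and type 3 to $\mu<\lambda\le\hat H$. Assign type 2 to $\lambda>\hat H$, where $\Delta(\lambda)\ge0$.

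In both cases $u'\ge u+w$ and $\mu>\lambda_1=(\alpha+3\rho)^2$, and the bounds for types 1 and 2 lose at most $2\eta^2$ in (2.1). Moreover, each level of type 3 satisfies $\lambda>\beta_1$, $|Q_\lambda|\le w$, and $f\ge\beta_1$ on $Q_\lambda$.

Let $(\alpha+\rho)^2\le\lambda\le\hat H$. The interval $P_\lambda=[a_\lambda,u+w)$ has length at least $w$, so $F_n(P_\lambda)\le(\alpha+\rho)^2|P_\lambda|$. Since $[u+w,b_\lambda\vee v']\supset I'$,
$$\Delta(\lambda)\ge e_\lambda(Q_\lambda)-e_\lambda(P_\lambda)\ge e_\lambda(Q_\lambda)+w\{\lambda-(\alpha+\rho)^2\}.\tag{3.3}$$
For a level of type 3, (2.3) gives $F_n(Q_\lambda)\ge\beta_1|Q_\lambda|-2\eta(\beta_1w)^{1/2}$. Therefore
$$e_\lambda(Q_\lambda)+w\lambda\ge w(\beta_1-2\rho\beta_1^{1/2})=w(\alpha+5\rho)(\alpha+3\rho),$$
and $\Delta(\lambda)\ge0$.

The levels with $\alpha+\rho<\lambda^{1/2}<\alpha+3\rho$ have type 1. Over them, the last term of (3.3) integrates to at least $4w\rho^2=4\eta^2$. The integral in (2.1) is thus at least $2\eta^2$, a contradiction. ∎

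DEFINITION. For $x<M$, let
$$S(x,\varepsilon)=\sup\ w\Big[\min\big\{f(y)^{1/2}-f(x+w)^{1/2},\ \gamma(\varepsilon\vee w)^{1/2}-f(y+2w)^{1/2}\big\}\Big]_+^2,$$
where the supremum is over $w>0$ and $y$ with $x+w\le y<M-2w$. Define $S$ symmetrically for $x>M$, and put $S(M,\varepsilon)=0$.

Thus $nS$ is large when $f$ makes two statistically visible rises between $x$ and its highest interval of length $\varepsilon$. Note that $S$ does not decrease when $\varepsilon$ decreases or when $x$ moves away from $M$.

THEOREM 3.1. *There are absolute constants $C,c>0$ with the following property. For every unimodal density $f$, every $n$ and every $\sigma>0$, outside an event of probability at most $Cn^2e^{-cn\sigma}$,*
$$\hat f_{n,\varepsilon}(x)=f_n^*(x)\quad\text{for all }x\text{ and all }\varepsilon>0\text{ such that }S(x,\varepsilon)>\sigma .$$

PROOF. Put $\eta=\sigma^{1/2}/6$ and work on $\Omega(\eta)$. By enlarging $C$ we may assume $n\eta^2\ge1$. Let $x<M$, and choose $w,y$ so that both differences in the definition exceed $6\rho$. Lemma 3.1, with $z=y+2w$, gives $u>y+w$.

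Put $\lambda=(f(y)^{1/2}-3\rho)^2$. By (2.3),
$$D_\lambda(t)>D_\lambda(x+w)\quad\text{if }t\le x,$$
$$D_\lambda(t)>D_\lambda(y)\quad\text{if }t\ge y+w\text{ and }f\ge f(y)\text{ on }[y,t).$$
Hence $x<a_\lambda(M)<y+w$ and $H_n(\{M\})>\lambda$. Also $a_\lambda(u)>x$.

Now $\lambda<f(y)\le\lambda_1<\hat H$. By Lemma 3.1(i), $a_\lambda(u)$ lies at or to the left of a point where $f\ge\lambda_1$. If $a_\lambda(u)\ge y+w$, unimodality gives $f\ge f(y)$ on $[y,a_\lambda(u)]$, and the second inequality contradicts minimality. So $a_\lambda(u)$ and $a_\lambda(M)$ both equal $a_\lambda(y+w)$, and (2.2) applies. The case $x>M$ is symmetric. ∎

THEOREM 3.2. *Let $f$ be any unimodal density, let $\varepsilon_0>0$, and suppose $f(x)<\gamma(\varepsilon_0)$. With probability tending to one, $\hat f_{n,\varepsilon}(x)=f_n^*(x)$ for all $\varepsilon\in(0,\varepsilon_0]$. Hence, for any choice $\varepsilon_n\le\varepsilon_0$, random or not, $\hat f_{n,\varepsilon_n}(x)$ has the same asymptotic distribution as $f_n^*(x)$.*

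*If, between $x$ and $M$, $f$ takes a value in $(f(x),\gamma(\varepsilon_0))$, the probability of failure is exponentially small in $n$. Agreement then holds for all large $n$ with probability one.*

PROOF. Let $x<M$. If there is such an intermediate value, right-continuity gives $S(x,\varepsilon_0)>0$. Theorem 3.1 and the Borel–Cantelli lemma then apply.

Otherwise $f=f(x)$ on $[x,p)$, where $p=\min\{f\ge\gamma(\varepsilon_0)\}$. Take $w=n^{-4/5}$, and let $\eta^2$ be a multiple of $n^{-1}\log n$ large enough that $P(\Omega(\eta))\to1$. Work on $\Omega(\eta)$. Since $\rho\to0$, Lemma 3.1 gives $u>p-2w$ for all $\varepsilon\le\varepsilon_0$ when $n$ is large. If $f(x)=0$, there are no observations to the left of $p$, and both estimates vanish at $x$.

Suppose $f(x)>0$. Let $x'=(x+p)/2$ and $\lambda^{1/2}=f(x)^{1/2}+2\eta(x'-x)^{-1/2}$. By (2.3), $D_\lambda(t)>D_\lambda(x')$ for $t\le x$.

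With $\theta=n^{-1/4}$, the process $(n/\theta)^{1/2}e_\lambda([p-\theta t,p))$, $0\le t\le1$, converges weakly to $f(x)^{1/2}$ times Brownian motion, because its drift tends to zero. So, with probability tending to one, some $y\in[p-\theta,p]$ satisfies $D_\lambda(y)<D_\lambda(p)-n^{-3/4}$.

On the other hand, (2.3) gives $D_\lambda(t)\ge D_\lambda(p)-O(w)$ uniformly for $t\in[p-2w,p]$. It gives the same bound for those $t>p$ with $f\ge(\gamma(\varepsilon_0)^{1/2}-3\rho)^2$ on $[p,t)$. Thus $y<p-2w$, and $D_\lambda(t)>D_\lambda(y)$ for all these $t$. As in the preceding proof, Lemma 3.1(i) now shows that $a_\lambda(u)$ and $a_\lambda(M)$ both lie in $(x,p-2w)$, and that both heights exceed $\lambda$. Apply (2.2). ∎

Under the conditions of [16], Lemma 3.1(ii) and strict monotonicity give $[L,R]=\{f\ge\gamma(\varepsilon)\}$, and the intermediate value exists for every $x\notin[L,R]$. Lemma 2.1 and Theorem 2.1 of [16] are therefore special cases. If $\varepsilon_n\to0$, Theorem 3.2 covers every $x$ with $f(x)<f(M)$.

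To see the size of the excluded region, suppose that $f$ is finite and continuous at $M$. Suppose also that, for some $s,c_1,c_2>0$,
$$c_1|x-M|^{s-1}\le|f'(x)|\le c_2|x-M|^{s-1}\quad\text{for }x\ne M\text{ near }M.\tag{3.4}$$
For small $\varepsilon$, the set $\{f\ge\gamma(\varepsilon)\}=[L_\varepsilon,R_\varepsilon]$ has length $\varepsilon$. Put
$$h_n=\Big(\frac{\log n}n\Big)^{1/(2s+1)},\qquad w_n(\varepsilon)=\Big(\frac{\log n}{n(\varepsilon\vee h_n)^{2s-2}}\Big)^{1/3}.$$

COROLLARY 3.1. *Under (3.4) there are $\varepsilon_0,K>0$ such that, with probability one, for all large $n$ and all $\varepsilon\le\varepsilon_0$, the estimates agree outside $[L_\varepsilon-Kw_n(\varepsilon),\,R_\varepsilon+Kw_n(\varepsilon)]$. For $\varepsilon\le h_n$, this interval has length $O(h_n)$.*

PROOF. Put $\ell=\varepsilon\vee h_n$ and $w=w_n(\varepsilon)$. Then $w\le\ell$, and $w\to0$ uniformly in $\varepsilon\le\varepsilon_0$. By (3.4), $M-L_\ell$ has exact order $\ell$.

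For $k\ge1$ take $y=L_\ell-(k+2)w$ and $x=y-(k+1)w$. Since $\gamma(\varepsilon\vee w)\ge f(L_\ell)$, both differences in the definition of $S$ are at least $c'k^{s\wedge1}w\ell^{s-1}$ for large $n$, where $c'>0$ depends only on $f$. Hence $S(x,\varepsilon)\ge c'^2k^{2(s\wedge1)}n^{-1}\log n$.

Choose $k$ so large that the bound of Theorem 3.1 is summable, and note that $L_\varepsilon-L_\ell\le w$. The right side is symmetric. ∎

Apart from the logarithm, no estimate can improve on $h_n$. Write $f_n^*(x;m)$ for the MLE with known mode $m$. The perturbation used below is of the kind introduced by Has'minskii [9] for estimation of the mode.

PROPOSITION 3.1. *Assume (3.4). There is a $\theta>0$ with the following property. Put $t_n=\theta n^{-1/(2s+1)}$, $x_n=M-t_n$ and $M_n=M-2t_n$. There are unimodal densities $g_n$, satisfying (3.4) at $M_n$ with constants independent of $n$, such that every sequence of statistics $T_n$ has*
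$$\liminf_n\ \max\big\{P_f(T_n\ne f_n^*(x_n;M)),\ P_{g_n}(T_n\ne f_n^*(x_n;M_n))\big\}\ge\tfrac13 .$$

PROOF. By rescaling a fixed diffeomorphism, obtain an increasing $\varphi_n$ with $\varphi_n(M_n)=M$ which is the identity outside $[M-4t_n,M+4t_n]$. Its derivative is bounded away from $0$ and $\infty$, uniformly in $n$. Let $g_n$ be proportional to $f\circ\varphi_n$. The squared Hellinger distance between $f$ and $g_n$ is $O(t_n^{2s+1})$. For small $\theta$, the laws of the two samples are therefore within $1/4$ in total variation.

It suffices to show that $f_n^*(x_n;M)\ne f_n^*(x_n;M_n)$ with $P_f$-probability tending to one. With such probability, both values are positive and $(M_n,M)$ contains at least three observations.

Each value is a count divided by $n$ times the length of a step. The endpoints of the step are observations or the assumed mode. Equality is a null event unless the two steps have the same endpoints.

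If they do, let $p$ be the left endpoint and $\lambda$ the common value. The observation $p$ minimizes $D_\lambda(t)$ for $t\le M$ and maximizes $D_\lambda(t+)$ for $t\ge M_n$. All jumps of $D_\lambda$ equal $1/n$, so $D_\lambda$ takes the same value at every observation in $(M_n,M)$. These observations are then equally spaced, which is again a null event. ∎

**4. Asymptotic distribution.** We now take $\varepsilon$ non-random and write $\hat f_n$ for a measurable choice of $\hat f_{n,\varepsilon}$. Put $\gamma=\gamma(\varepsilon)$ and $I=[L,R]=\{f\ge\gamma\}$. Assume one of the following.

(I) $\varepsilon$ is fixed, $R-L=\varepsilon$, and $f$ is continuously differentiable near $L$ and $R$, with $f'(L)>0>f'(R)$.

(II) $\varepsilon\to0$ and $\liminf n\varepsilon^5>0$, and $f$ is twice continuously differentiable near $M$, with $f''(M)<0$.

Define
$$H=F(I)/\varepsilon,\qquad\delta=\Big(\frac{8\gamma}{n\{f'(L)-f'(R)\}^2}\Big)^{1/3}.$$
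Let $\tau$ be the maximizer of $W(t)-t^2$, where $W$ is two-sided standard Brownian motion. Its law, found by Chernoff [4], is symmetric with a positive density (see also [6]).

THEOREM 4.1. *Assume* (I) *or* (II).

(a) *The estimates $\hat f_n$ and $f_n^*$ agree outside an $O_P(\delta)$ neighborhood of $[L,R]$. If $\varepsilon$ has exact order $n^{-1/5}$, they agree outside an $O_P(n^{-1/5})$ neighborhood of $M$.*

*Suppose further that $n\varepsilon^5\to\infty$, and let $x_n$ be non-random.*

(b) *$P(\hat f_n(x_n)=f_n^*(x_n))\to1$ if and only if $\operatorname{dist}(x_n,[L,R])/\delta\to\infty$.*

(c) *If $\min(x_n-L,R-x_n)/\delta\to\infty$, then*
$$\Big(\frac{n\varepsilon}{H(1-\varepsilon H)}\Big)^{1/2}(\hat f_n(x_n)-H)\to N(0,1)\quad\text{in distribution.}$$

(d) *If $(x_n-L)/\delta\to t$ or $(R-x_n)/\delta\to t$, with $t$ finite, then $(\hat f_n(x_n)-\gamma)/(H-\gamma)$ converges in distribution to a Bernoulli variable with mean $P(\tau\le t)$.*

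In particular, for fixed $\varepsilon$, the limit law of $\hat f_n(L)$ puts mass $\frac12$ at each of $f(L)$ and $H$. By Proposition 3.1 with $s=2$, the order $n^{-1/5}$ in (a) is the best possible locally uniformly over densities satisfying (3.4).

PROOF. Write $\asymp$ for equality of order. In both cases
$$\delta\asymp(n\varepsilon^2)^{-1/3},\qquad H-\gamma\asymp\varepsilon^2,\qquad M-L\asymp R-M\asymp\varepsilon .$$
Also $|f'(x)|\asymp\varepsilon+\operatorname{dist}(x,I)$ for $x\notin I$ within a fixed distance of $I$. We have $\delta=O(\varepsilon)$, and $\delta=o(\varepsilon)$ when $n\varepsilon^5\to\infty$. Below, $c$ and $C$ denote positive constants independent of $n,K,K',K''$.

Put $G=F_n-F$ and $\zeta=K\varepsilon\delta$. For intervals with an endpoint at $L$ or $R$ we have $F(J)\le C|J|$, so Doob's inequality gives $E\sup_{|J|\le\ell}G(J)^2\le C\ell/n$. Summing over $\ell=2^j\delta$, we find that with probability at least $1-C/K^2$,
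$$|G(J)|\le\zeta(\delta+|J|)\quad\text{for all such }J.\tag{4.1}$$
Other intervals are handled by adding and subtracting these.

*Step 1: $u-L=O_P(\delta)$.* For any fixed $t_0>0$, Lemma 3.1(ii) gives $|u-L|\le t_0$ with probability tending to one. Take $t_0$ small and assume (4.1). By symmetry it is enough to exclude $u=L-t$ with $K'\delta\le t\le t_0$, where $K'/K$ is large.

Put $m=t(\varepsilon+t)$, so that $\zeta/m\le K/K'$. We use (2.1) with $I'=I$. Write $J_\lambda=[a,b]$ when it is non-empty; when it is empty, $\Delta(\lambda)\ge0$. Choose $C_1$ so that $f\ge\gamma-C_1m/2$ on $[L-t,R+t]$.

First let $\lambda\ge\gamma$, and put $P=[a,L)$ and $Q=(b,R]$. Note that $f\le\gamma-cm$ to the left of $L-t/2$. If $b<L$, then $t>\varepsilon$ and
$$e_\lambda(J_\lambda)\le-cm(u-a+\varepsilon/2)+4\zeta(u-a+t)<0,$$
which is impossible. So $b\ge L$. Since $|Q|\le t\le|P|$,
$$\Delta(\lambda)\ge e_\lambda(Q)-e_\lambda(P)\ge e_\gamma(Q)-e_\gamma(P)\ge(cm-4\zeta)|P|>0 .$$

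Next let $\lambda\le\gamma-C_1m$. If $b<R$, then $e_\lambda((b,R+t])\ge C_1mt/2-4\zeta t>0$, contrary to the definition of $b$. Hence $J_\lambda\supset I$, and $\Delta(\lambda)\ge0$.

Finally let $\gamma-C_1m<\lambda<\gamma$. The interval $J^0=\{f\ge\lambda\}$ contains $I$. For a suitable $C_2\ge1$, we have $f\le\lambda-cm$ outside $U=[L-C_2t,R+C_2t]$. If $J_\lambda$ is non-empty, (4.1) gives
$$\Delta(\lambda)\ge e_\lambda(J^0)-e_\lambda(J_\lambda)\ge\int_{J^0\triangle J_\lambda}|f-\lambda|-\zeta(Ct+|J_\lambda\setminus U|)\ge\int_{U\cap(J^0\triangle J_\lambda)}|f-\lambda|-C\zeta t .$$
So $\Delta(\lambda)\ge-C\zeta t$ throughout this range.

Consider the subrange $f(L-t/2)\le\lambda\le f(L-t/4)$, whose length is at least $cm$. A non-empty $J_\lambda$ either contains $[L-t,L-3t/4]$ or misses $[L-t/8,L]$. In either case the last integral is at least $cmt$. If $J_\lambda$ is empty, then $\Delta(\lambda)\ge e_\lambda(J^0)\ge(cm-C\zeta)(t+\varepsilon)$. Thus $\Delta(\lambda)\ge cmt$ on the subrange.

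The levels in the last range are bounded away from $0$ and $\infty$. The integral in (2.1) is therefore at least $cm^2t-C\zeta mt>0$, a contradiction.

*Step 2: proof of* (a). Assume (4.1) and $|u-L|\le K'\delta$. Take $K''$ large compared with $K$ and $K'^2$, and put $z=L-K''\delta$ and $\lambda=f(z)$. Then $f\le\lambda-cK''\varepsilon\delta$ to the left of $z-K''\delta/4$. Also $f\ge\lambda+cK''\varepsilon\delta$ on $[z+K''\delta/4,\,v\vee M]$.

By (4.1), $D_\lambda(y)>D_\lambda(z)$ whenever $y\le v\vee M$ and $|y-z|\ge K''\delta/2$. Hence $a_\lambda(u)=a_\lambda(M)>z-K''\delta/2$. Taking $y=v$ and $y=M$ shows that both heights exceed $\lambda$. Now apply (2.2) and its reflection.

*Step 3: an expansion of the likelihood.* From now on $\delta=o(\varepsilon)$. Put $I_t=I+t\delta$ and $\nu=\{f'(L)-f'(R)\}\delta^2/2$, so that $\nu\asymp\varepsilon\delta^2$. Since $n\delta\to\infty$, the usual limit theorem for the local empirical process applies. It shows that $\{D_\gamma(L+t\delta)-D_\gamma(L)\}/\nu$ and its analogue at $R$ are bounded in probability and asymptotically equicontinuous on compact sets. It also gives
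$$\{F_n(I_t)-F_n(I)\}/\nu\to W(t)-t^2\tag{4.2}$$
weakly on compact sets.

Fix $T>0$. All estimates in this step are uniform for $|t|\le T$. Choose $r_n\to\infty$ with $r_n^2\delta/\varepsilon\to0$, and put $\lambda^\pm=\gamma\pm r_n\varepsilon\delta$. Write $I_t=[u',v']$.

For $\lambda\le\lambda^-$ and $y\in[L-T\delta,L+T\delta]$, we have $e_\lambda([L-2T\delta,y))\ge r_nT\varepsilon\delta^2-O_P(\nu)$. So, with probability tending to one, $a_\lambda(u')\le L-T\delta$, and likewise $b_\lambda(v')\ge R+T\delta$. Then $E_\lambda(I_t)=E_\lambda(I)$.

For $\lambda^-\le\lambda\le\lambda^+$, an interval containing one of $I,I_t$ can be extended to contain the other at a cost of $O_P(r_n\nu)$. These levels contribute $O_P(r_n^2\varepsilon\delta\nu)=o_P(\varepsilon^2\nu)$ to the difference of log likelihoods in Lemma 2.1.

For $\lambda\ge\lambda^+$ and $a\le u'$, (4.1) gives
$$e_\lambda([a,u'))\le O_P(\nu)-\{r_n-O_P(1)\}\varepsilon\delta(u'-a).$$
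Thus $u'-a_\lambda(u')=o_P(\delta)$, and similarly at $v'$. By equicontinuity,
$$\max_{J\supset I_t}e_\lambda(J)=F_n(I_t)-\lambda\varepsilon+o_P(\nu)\quad\text{uniformly for }\lambda\ge\lambda^+.\tag{4.3}$$
Now $F_n(I_t)/\varepsilon=H+o_P(\varepsilon^2)$. So, with probability tending to one, $E_\lambda(I_t)=0$ for $\lambda>\gamma+2(H-\gamma)$. The levels above $\lambda^+$ therefore contribute $\phi(F_n(I_t))-\phi(F_n(I))+o_P(\varepsilon^2\nu)$, where
$$\phi(y)=\int_{\lambda^+}^\infty(y-\lambda\varepsilon)_+\frac{d\lambda}\lambda .$$
On the relevant range, $\phi'(y)=\log(y/(\varepsilon\lambda^+))=(1+o_P(1))\log(H/\gamma)$, and $\log(H/\gamma)\asymp\varepsilon^2$. Altogether,
$$\int\log g_{I_t}\,dF_n-\int\log g_I\,dF_n=\log(H/\gamma)\{F_n(I_t)-F_n(I)+o_P(\nu)\}.$$

To first order, this is the criterion of Chernoff [4]. Tight maximizers of processes converging weakly on compact sets converge to the maximizer of the limit, when the limit is continuous and its maximizer unique ([14], Theorem 3.2.2). By Step 1 and (4.2), $(u-L)/\delta\to\tau$ in distribution.

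*Step 4: proof of* (c) *and* (d). With probability tending to one, $\hat H\ge F_n(\hat I)/\varepsilon>\lambda^+$. Applying (4.3) at $\lambda=\hat H$, where the left side is zero, gives
$$\hat H=F_n(I)/\varepsilon+O_P(\delta^2).$$
Since $\delta^2(n\varepsilon)^{1/2}\asymp(n\varepsilon^5)^{-1/6}\to0$, the binomial central limit theorem and Step 1 yield (c).

For (d), suppose $(x_n-L)/\delta\to t$. The event $x_n\in\hat I$ has limiting probability $P(\tau\le t)$, and on it $\hat f_n(x_n)=H+o_P(\varepsilon^2)$. On its complement, Step 3 and the continuity of the law of $\tau$ give $a_{\lambda^-}\le x_n<a_{\lambda^+}$, apart from an event of probability tending to zero. There $\hat f_n(x_n)=\gamma+o(\varepsilon^2)$. The argument at $R$ is symmetric.

*Step 5: proof of* (b). Sufficiency follows from (a). Suppose that $\operatorname{dist}(x_n,I)/\delta$ is bounded along a subsequence. Since $\tau$ has full support, the probability that $\hat I$ contains both $x_n$ and a neighborhood of $M$ is bounded away from zero along that subsequence.

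On this event $\hat f_n(x_n)=\hat H$. If $|J_{\hat H}|=\varepsilon$, then $\hat H$ has the form $k/(n\varepsilon)$. Otherwise $\hat f_n=g_{I'}$ for an interval $I'$ strictly inside $J_{\hat H}$. Both ends of $J_{\hat H}$ are then observations, and $\hat H=k/\{n(X_j-X_i)\}$ with $X_i<M<X_j$.

Every positive value of $f_n^*$ has the form $k'/(n|X_i-M|)$, or the form $k'/(n|X_j-X_i|)$ with both observations on the same side of $M$. Equality with $\hat H$ requires one of finitely many non-trivial affine relations among the observations, and so has probability zero. This proves (b). ∎

Two questions are not settled here. When $\varepsilon=o(n^{-1/5})$, a logarithmic factor separates Corollary 3.1, with $s=2$, from Proposition 3.1. Also, no limit law inside the modal interval is given when $n\varepsilon^5$ remains bounded.
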